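# Below the Floor of Generalized Lagrange Coded Computing: The Optimal Computation Load for Every Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed evaluation of a polynomial of degree $D$ in $U$ variables, with privacy against $T$ colluding workers and security against $A$ adversarial workers. Generalized Lagrange Coded Computing (GLCC) codes lower the recovery threshold $K$ by letting each worker evaluate the polynomial more often, but never go below $DT+2A+1$. We ask how many evaluations a smaller threshold costs. For protocols that use the polynomial as a black box, we prove that the minimum number per worker is $\Theta(U^{\lfloor DT/(K-2A)\rfloor})$. The converse allows nonlinear encoding and decoding, adaptive evaluations and unlimited communication. It holds for all parameters in sufficiently large characteristic, and in every characteristic above $D$ when $T$ divides $K-2A$. We also determine what small download costs. In large characteristic, with $D\ge3$ and $O(U)$ evaluations, the smallest threshold rises from $\lfloor DT/2\rfloor+2A+1$ to exactly $\lfloor (D+1)T/2\rfloor+2A+1$ if each worker returns only $o(U)$ linear combinations of its evaluations.

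## I. Introduction

Coded computing protects an outsourced computation against stragglers, adversaries and curious workers. In the setting of Lagrange Coded Computing (LCC) [1], a master wants the values of a polynomial $\phi$ of degree $D$ at $M$ inputs, and each worker applies $\phi$ to one coded input. The GLCC codes of Zhu, Tang, Li and Chang [2] divide the inputs into $G$ groups. Each worker evaluates $\phi$ at $GL$ points and returns $L$ linear combinations of the results, called sub-responses. The recovery threshold is

$$K=DT+2A+\left\lceil\frac{M+(D-1)(M/G-1)}{L}\right\rceil. \tag{1}$$

More evaluations shrink the last term of (1) to $1$, but leave $DT$ untouched. This term can dominate. In the training application of [2], where $D=7$, each additional colluder costs seven workers.

This paper asks how the tradeoff between evaluations and recovery threshold continues below the floor $DT+2A+1$. We keep the feature that makes LCC and GLCC universal: the protocol accesses $\phi$ only by evaluating it. The number of evaluations per worker is called the *load*.

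Our main contribution is a tight converse. It shows that the tradeoff is a staircase governed by the input dimension $U$, which does not appear in (1). A load of $o(U)$ cannot pass the floor, and a load of order $U^k$ divides the term $DT$ by $k+1$ and no more. Our second contribution is the exact threshold at linear load when the workers return few sub-responses, as in GLCC. It needs both a different code and a stronger converse.

**Related Work:** Private evaluation through $DT+1$ oracles goes back to instance hiding and locally random reductions [3], [4]. LCC, GLCC and cross subspace alignment codes [5] all use more than $DT$ workers. The same condition is necessary for multiplying independently shared secrets with additive reconstruction [6], and is the regime of the download bounds in [7].

Fewer servers suffice in private information retrieval (PIR), using replicated sharing [8], [9] or partial derivatives [10]. *The upper bound in our Theorem 1 is the scheme of Woodruff and Yekhanin [10]*, with derivatives obtained by interpolation. Our contribution there is its optimality. The code for Theorem 2 builds on replicated sharing [11] and on the idea in [9] of delegating a term to several servers that know most of its factors. Recent PIR schemes [12] need far less communication than [10], but address a different cost. Black-box use of a function in secure computation was studied in [13]. We know of no earlier lower bound on the load that matches [10] under general collusion.

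Linearizing algebraic dependence by derivations is classical [14], and is related to entropy in large characteristic in [15]. Lower bounds for protocols given by arithmetic circuits appear in [16]. Our converse assumes no algebraic description of the protocol.

Section II formulates the problem and Section III states the results. Section IV gives the codes, Section V proves the converses, and Section VI concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $\widetilde X_{\mathcal T}=(\widetilde X_n)_{n\in\mathcal T}$. The $u$-th unit vector is $\mathbf e_u$. A *form* is a homogeneous polynomial. In asymptotic statements $U\to\infty$, the field may depend on $U$, and $D,T,A,M,N,K$ are fixed.

## II. Problem Formulation

A master holds $X=(X_1,\dots,X_M)$, uniform on $(\mathbb F_q^U)^M$. It wants $\phi(X_1),\dots,\phi(X_M)$, where $\phi:\mathbb F_q^U\to\mathbb F_q^V$ has total degree at most $D$. A *black-box protocol* with $N$ workers, load $C$ and recovery threshold $K$ has three phases. The functions used in them are arbitrary, but do not depend on $\phi$.

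- **Sharing:** Worker $n$ receives a function $\widetilde X_n$ of $X$ and of the master's private noise $Z$.
- **Computation:** Worker $n$ evaluates $\phi$ at no more than $C$ points of $\mathbb F_q^U$. Each point may depend on $\widetilde X_n$ and on the earlier values. The response is a function of $\widetilde X_n$ and of these values.
- **Reconstruction:** The master decodes from $K$ responses. It may use $X$ and $Z$, but does not evaluate $\phi$.

There are two requirements.

- **Privacy Constraint:** $I(X;\widetilde X_{\mathcal T})=0$ whenever $|\mathcal T|\le T$.
- **Correctness Constraint:** For all $\phi,X,Z$, decoding succeeds from any $K$ responses, of which up to $A$ are arbitrary.

A protocol is *$L$-linear* if each response consists of $L$ linear combinations of the worker's evaluations, with points and weights determined by $\widetilde X_n$. GLCC codes are $L$-linear with $C=GL$. Let $C^*$ be the minimum load over all protocols, and $C_L^*$ the minimum over $L$-linear protocols.

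Let $p$ be the characteristic of $\mathbb F_q$, and put $K_0=K-2A$. We assume

$$D\ge2,\qquad p>D,\qquad q>N\ge K,\qquad K_0>T\ge1 .$$

If $1\le K_0\le T$, the argument of Section V-A forces load $\Omega(U^D)$, which is the cost of interpolating all of $\phi$.

## III. Main Results and Discussions

For an integer $\rho\ge0$, define

$$P(\rho)=(4DU)^{(D+3)2^{D+1}U^{\rho+1}}.$$

This number has $O(U^{\rho+1}\log U)$ bits.

**Theorem 1.** *Let $k=\lfloor DT/K_0\rfloor$ and $\kappa=\lfloor D/\lceil K_0/T\rceil\rfloor$. Then*

$$\frac1T\binom{U+\kappa}{\kappa}\le C^*\le M\left(1+D\binom{U+k-1}{k}\right). \tag{2}$$

*If $p>P(k)$, then also*

$$C^*\ge\frac1{K_0}\left(\frac UD\right)^{k}. \tag{3}$$

*Hence $C^*=\Theta(U^k)$ if $p>P(k)$. The same holds for all $p>D$ if $T\mid K_0$ or $k\le1$, since then $\kappa=k$.*

**Theorem 2.** *Let $k'=\min\{D-1,\lfloor (D-1)T/(K_0-T)\rfloor\}$. If $p>P(k')$, then*

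$$C_L^*\ge\frac1{K_0}\left(1-\frac{LT}{U}\right)\left(\frac UD\right)^{k'}. \tag{4}$$

*In particular, the load is then $\Omega(U^2)$ if $D\ge3$, $K_0\le(D+1)T/2$ and $L\le U/(2T)$.*

*Conversely, if $K_0>(D+1)T/2$, then for every $p>D$ there is an $L$-linear protocol with $L=M\binom N{K_0}$ and load $O(U)$.*

*Proof:* The achievability parts of both theorems are proved in Section IV, and the lower bounds in Section V. ∎

*Remark 1.* For $D\ge3$ and large characteristic, the theorems give the following exact thresholds.

| Load | Responses | Smallest recovery threshold |
|---|---|---|
| bounded, or $o(U)$ | unrestricted | $DT+2A+1$, attained by GLCC |
| $O(U)$ | $L$-linear, $L$ bounded or $o(U)$ | $\lfloor (D+1)T/2\rfloor+2A+1$ |
| $O(U^k)$, $1\le k<D$ | unrestricted | $\lfloor DT/(k+1)\rfloor+2A+1$ |

The first row needs no large field. By (2), every threshold below the GLCC floor costs at least $(U+1)/T$ evaluations. For the parameters $D=7$, $N=50$, $A=0$ of [2], the three rows, with $k=1$ in the last, allow $T=7$, $12$ and $14$ colluders.

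*Remark 2.* The lower bound in (2) is an elementary argument with disjoint coalitions, and can miss half of the exponent. For $K_0=T+1$ it gives $\lfloor D/2\rfloor$, whereas (3) gives $\lfloor DT/(T+1)\rfloor$. The proof of (3) uses $D$ overlapping coalitions together.

*Remark 3.* The load counts evaluations of $\phi$, as does the worker complexity $\mathcal O(GL)$ in [2]. It does not bound the running time of a worker that exploits a circuit for $\phi$. For $V=1$, such a worker obtains the whole gradient at a constant multiple of the circuit size [17]. Our constants are not optimized, and we do not determine their dependence on $M$.

## IV. Codes Below the Floor

### A. Illustrative Example

Let $M=T=1$, $A=0$, and let $\phi$ be a form of degree $4$. GLCC needs five workers to compute $\phi(x)$. We describe two ways to use three.

**Derivative code:** Worker $n$ receives $x+\alpha_nZ$ and returns the value and gradient of $\phi$ there. The master knows $Z$, so it obtains the value and derivative of the quartic $h(t)=\phi(x+tZ)$ at three points. It then interpolates $h(0)$. The load and the number of sub-responses both have order $U$.

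**Pairing code:** Write $x=y_1+y_2+y_3$ at random, and give worker $n$ the two summands other than $y_n$. Let $\Phi$ be the symmetric multilinear map with $\phi(x)=\Phi(x,x,x,x)$. After expansion, some worker can compute each term, except for terms such as $\Phi(y_2,y_3,y_1,y_1)$.

Workers 2 and 3 both know $y_1$, and this term is linear in the matrix $y_2y_3^{\mathrm T}$. The master gives them additive shares of that matrix. Each processes its share with $O(U)$ evaluations and returns the sum of all its terms. One sub-response therefore suffices.

For degree $5$ the derivative code still works with three workers. By Theorem 2, in large characteristic any $L$-linear code with $L\le U/2$ then needs load $\Omega(U^2)$.

### B. General Description of the Codes

Both codes treat the $M$ inputs independently, so we describe them for one input $x$.

**Derivative code.** Choose distinct nonzero $\alpha_1,\dots,\alpha_N\in\mathbb F_q$ and independent uniform $Z_1,\dots,Z_T\in\mathbb F_q^U$. Put

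$$f(t)=x+Z_1t+\dots+Z_Tt^T,\qquad h(t)=\phi(f(t)).$$

Worker $n$ receives $f(\alpha_n)$. It returns the coefficients of all monomials of degree at most $k$ in $y\mapsto\phi(f(\alpha_n)+y)$. The master substitutes $y=f(t)-f(\alpha_n)$ and obtains $h(t)\bmod (t-\alpha_n)^{k+1}$.

The polynomial $h$ has degree at most $DT$ and matches at least $K-A$ of the received residues. Any two such polynomials agree with multiplicity $k+1$ at $K_0$ points. They are equal because $K_0(k+1)>DT$. Thus the master recovers $h(0)=\phi(x)$.

**Pairing code.** Assume $K_0>(D+1)T/2$. Let $\bar\phi$ be the degree-$D$ homogenization of $\phi$, and let $\Phi$ be the symmetric $D$-linear map with $\Phi(y,\dots,y)=\bar\phi(y)$. For $\bar x=(1,x)$ we have $\bar\phi(\bar x)=\phi(x)$.

The following is done independently for each $K_0$-subset $\mathcal K\subseteq[N]$. The master samples vectors $y_{\mathcal S}\in\mathbb F_q^{U+1}$, indexed by the $T$-subsets $\mathcal S\subseteq\mathcal K$, uniformly subject to $\sum_{\mathcal S}y_{\mathcal S}=\bar x$. Worker $n\in\mathcal K$ receives every $y_{\mathcal S}$ with $n\notin\mathcal S$. We have

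$$\phi(x)=\sum_{\mathcal S_1,\dots,\mathcal S_D}\Phi(y_{\mathcal S_1},\dots,y_{\mathcal S_D}). \tag{5}$$

Consider one term. If a worker of $\mathcal K$ lies in none of $\mathcal S_1,\dots,\mathcal S_D$, assign the term to the first such worker.

Otherwise, let $s$ be the number of workers that lie in $\mathcal S_j$ for exactly one index $j$. Counting incidences gives $s+2(K_0-s)\le DT$, so $s>T$. These workers cannot all lie in the same $\mathcal S_j$. Fix two of them, $n\in\mathcal S_j$ and $n'\in\mathcal S_{j'}$, with $j\ne j'$. By the symmetry of $\Phi$, take $j=1$ and $j'=2$.

The master sends a fresh uniform $(U+1)\times(U+1)$ matrix $R$ to $n$, and sends $y_{\mathcal S_1}y_{\mathcal S_2}^{\mathrm T}-R$ to $n'$. Both know $y_{\mathcal S_3},\dots,y_{\mathcal S_D}$. From its matrix $B$, each computes

$$\sum_{u=1}^{U+1}\Phi(B\mathbf e_u,\mathbf e_u,y_{\mathcal S_3},\dots,y_{\mathcal S_D}). \tag{6}$$

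The two results add up to the term.

Each worker returns the sum of its contributions as its sub-response for $\mathcal K$. By (5), the honest sub-responses for $\mathcal K$ add up to $\phi(x)$.

To decode, the master finds $K-A$ responders all of whose $K_0$-subsets give the same sum. The honest responders contain such a set. Any such set contains $K_0$ honest workers, so its common sum is $\phi(x)$.

### C. Privacy, Communication and Computation Overheads

*Privacy:* The derivative code uses Shamir sharing [18].

For the pairing code, fix $\mathcal K$ and a $T$-subset $\mathcal S\subseteq\mathcal K$ containing all colluders in $\mathcal K$. The vectors $y_{\mathcal S'}$ with $\mathcal S'\ne\mathcal S$ are jointly independent of $x$. If $\mathcal S$ contains only one worker of a pair, it sees a fresh uniform matrix. If it contains both $n$ and $n'$, then $\mathcal S\notin\{\mathcal S_1,\mathcal S_2\}$, because $n'\notin\mathcal S_1$ and $n\notin\mathcal S_2$. Its entire view can therefore be generated from the vectors $y_{\mathcal S'}$, $\mathcal S'\ne\mathcal S$, and fresh noise.

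In both codes, different inputs and different sets $\mathcal K$ use independent noise. The privacy constraint follows.

*Communication Cost:* The derivative code has $L=M\binom{U+k}{k}$ and uploads $MU$ symbols per worker. The pairing code has $L\le M\binom N{K_0}$ and uploads $O(U^2)$ symbols per worker.

*Computation Load:* In the derivative code, one evaluation per input suffices if $k=0$. For $k\ge1$, write $\phi(f(\alpha_n)+y)=\sum_d\phi_d(y)$ with $\phi_d$ a form of degree $d$. Put $\sigma(y)=\sum_uy_u$ and

$$\Lambda=\{v\in\mathbb Z_{\ge0}^U:\sigma(v)=k\}.$$

The worker evaluates $\phi(f(\alpha_n)+tv)$ for $v\in\Lambda$ and $t=0,\dots,D$. This takes $1+D\binom{U+k-1}{k}$ evaluations, and interpolation in $t$ gives every $\phi_d(v)$.

For $v\in\Lambda$, the degree-$k$ form

$$\prod_{u=1}^U\prod_{i=0}^{v_u-1}\big(ky_u-i\sigma(y)\big)$$

vanishes at every point of $\Lambda$ except $v$. There are $|\Lambda|$ monomials of degree $k$, so a form of degree $k$ is linearly determined by its values on $\Lambda$. Applying this to $\sigma^{k-d}\phi_d$ recovers $\phi_d$ for all $d\le k$. This proves the upper bound in (2).

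In the pairing code, interpolating $t\mapsto\phi(ty)$ gives the homogeneous parts of $\phi$ at $y$. A value of $\bar\phi$ is thus a linear combination of $D+1$ values of $\phi$. Moreover,

$$\Phi(y_1,\dots,y_D)=\frac1{D!}\sum_{I\subseteq[D]}(-1)^{D-|I|}\,\bar\phi\Big(\sum_{j\in I}y_j\Big).$$

By (5) and (6), the code is $L$-linear with load at most

$$M\binom N{K_0}\binom{K_0}{T}^{D}2^D(D+1)(U+1).$$

This proves the achievability part of Theorem 2.

## V. Lower Bounds on the Computation Load

Correctness forces a linear relation between evaluation at the input and evaluation at the workers' points. We show that privacy lets us perturb this relation so that the input moves while the points of a chosen coalition stay fixed. We do this $D$ times, with different coalitions. A form that vanishes to high order at all the workers' points then has zero $D$-th derivatives. If there are too few points, a dimension count gives a contradiction.

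### A. The Decoding Relation

Fix a protocol and put $x=X_1$. Let $Q_{n,1},\dots,Q_{n,C}$ be the points that worker $n$ evaluates when $\phi=0$, padded with the origin if necessary. When proving (4), let $W_n\subseteq\mathbb F_q^C$ be the span of its $L$ weight vectors. Otherwise let $W_n=\mathbb F_q^C$. Both the points and $W_n$ are functions of $\widetilde X_n$.

**Lemma 1.** *For every realization of $(X,Z)$ there are vectors $a_n\in W_n$, $n\in[K_0]$, such that*

$$\psi(x)=\sum_{n=1}^{K_0}\sum_{i=1}^Ca_{n,i}\,\psi(Q_{n,i}) \tag{7}$$

*for all scalar polynomials $\psi$ of degree at most $D$.*

*Proof:* Suppose $\sum_iw_i\psi(Q_{n,i})=0$ for all $n\in[K_0]$ and $w\in W_n$. Then these $K_0$ workers respond identically for $\phi=0$ and for $\phi=(\psi,0,\dots,0)$. For adaptive workers this follows by induction on the evaluations, since $W_n=\mathbb F_q^C$ makes $\psi$ vanish at all their points.

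Let $A$ further workers respond according to the first polynomial, and another $A$ according to the second. These $K$ responses contain at most $A$ errors under either polynomial. Correctness gives $\psi(x)=0$.

A linear functional that vanishes on the common kernel of other functionals lies in their span. This gives (7). ∎

Taking $\psi=1$ shows that $C\ge1$.

*Proof of the lower bound in (2):* Partition $[K_0]$ into $g=\lceil K_0/T\rceil$ sets of size at most $T$. Suppose $TC<\binom{U+\kappa}{\kappa}$. For each set choose, as a function of its shares, a nonzero polynomial of degree at most $\kappa$ that vanishes at its points.

By privacy and the Schwartz–Zippel bound, each chosen polynomial vanishes at $x$ with probability at most $\kappa/q$. Since $g\kappa\le D<q$, there is a realization in which none of them does. Their product contradicts (7). ∎

### B. Counting Critical Values

Let $\mathbb F$ be the algebraic closure of $\mathbb F_q$, and let $g_1,\dots,g_r\in\mathbb F[z_1,\dots,z_m]$. Call a common zero $z$ *critical* if there is no $\dot z\in\mathbb F^m$ with

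$$\dot z_1=1,\qquad \nabla g_i(z)\cdot\dot z=0\quad\text{for all }i\in[r].$$

The next lemma is an effective form of Sard's theorem. We use the Bézout inequality [19]: the degrees of the irreducible components of the zero set of $s$ polynomials of degree at most $\delta$, where $\delta\ge1$, sum to at most $\delta^s$.

**Lemma 2.** *If every $g_i$ has degree at most $\delta$ and $p>\delta^{2m}$, then $z_1$ takes at most $(r\delta^2)^m$ values on the critical zeros.*

*Proof:* A zero is critical exactly when $\mathbf e_1$ lies in the span of the gradients. In that case it lies in the span of $m$ of them, with repetition allowed. So every critical zero extends, for one of the $r^m$ tuples $(i_1,\dots,i_m)$, to a solution $(z,\lambda)\in\mathbb F^{2m}$ of

$$g_{i_1}(z)=\dots=g_{i_m}(z)=0,\qquad \sum_{h=1}^m\lambda_h\nabla g_{i_h}(z)=\mathbf e_1. \tag{8}$$

These are $2m$ equations of degree at most $\delta$. Their zero set has at most $\delta^{2m}$ components, each of degree less than $p$. It suffices to show that $z_1$ is constant on each component $\mathcal Y$.

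Suppose it is not. Extend $z_1$ by coordinate functions to a transcendence basis $t_1=z_1,t_2,\dots,t_d$ of the function field $\mathbb F(\mathcal Y)$. Let $\nu$ be the degree of this field over $\mathbb F(t_1,\dots,t_d)$.

Choose a basis of the extension consisting of polynomial functions, of degree at most $b$ say. Multiplying it by the monomials of degree at most $s$ in $t_1,\dots,t_d$ gives $\nu\binom{s+d}{d}$ linearly independent functions of degree at most $s+b$. The affine Hilbert function of $\mathcal Y$ is asymptotic to $(\deg\mathcal Y)s^d/d!$. Hence $\nu\le\deg\mathcal Y<p$.

The extension is therefore separable, and $\partial/\partial t_1$ extends to a derivation $\partial$ of $\mathbb F(\mathcal Y)$. By (8) and the chain rule,

$$1=\partial z_1=\sum_h\lambda_h\nabla g_{i_h}(z)\cdot\partial z=\sum_h\lambda_h\,\partial\big(g_{i_h}(z)\big)=0,$$

a contradiction. ∎

### C. Deforming the Decoding Relation

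Fix sets $\mathcal T_1,\dots,\mathcal T_D\subseteq[K_0]$ of size at most $T$, and a possibly empty subset $\mathcal Z\subseteq\mathcal T_1$. Put $J_n=\{j:n\in\mathcal T_j\}$. Define

$$\mathbb A_j=\mathbb F[\varepsilon_1,\dots,\varepsilon_j]/(\varepsilon_1^2,\dots,\varepsilon_j^2).$$

This ring has the basis $\varepsilon^I=\prod_{h\in I}\varepsilon_h$, $I\subseteq[j]$.

Given a realization, a *$j$-deformation* consists of $\hat x,\hat Q_{n,i}\in\mathbb A_j^U$ and $\hat a_{n,i}\in\mathbb A_j$, for $n\in[K_0]$ and $i\in[C]$. The constant terms of $\hat x$ and $\hat Q_{n,i}$ must be $x$ and $Q_{n,i}$, and three conditions must hold.

- **P1.** $\psi(\hat x)=\sum_{n,i}\hat a_{n,i}\psi(\hat Q_{n,i})$ for every polynomial $\psi$ over $\mathbb F$ of degree at most $D$.
- **P2.** The coefficient of $\varepsilon^I$ in $\hat Q_{n,i}$ is zero whenever $\varnothing\ne I\subseteq J_n$.
- **P3.** For $n\in\mathcal Z$, neither $\hat Q_{n,i}$ nor $\hat a_{n,i}$ involves $\varepsilon_1$.

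A deformation need not correspond to a run of the protocol. This is why the encoder can be arbitrary.

**Lemma 3.** *Suppose $K_0C\le U^\rho$ and $p>P(\rho)$. Then there are a realization and a subspace $\mathcal V\subseteq\mathbb F^U$, of codimension at most $\sum_{n\in\mathcal Z}\dim W_n$, with the following property. For all $v\in\mathcal V$ and $u_2,\dots,u_D\in[U]$, some $D$-deformation has*

$$\hat x=x+\varepsilon_1v+\sum_{j=2}^D\varepsilon_j\mathbf e_{u_j}+(\text{terms }\varepsilon^I\text{ with }|I|\ge2). \tag{9}$$

*Proof:* **Step 1: choosing the realization.** For $j\in[D]$ and $u\in[U]$, define a polynomial system $\Sigma_{j,u}$. Its unknowns are the coefficients of a triple $(\hat x,\hat Q,\hat a)$ over $\mathbb A_{j-1}$, with these exceptions:

1. The coefficients that vanish by P2 or P3 are set to zero.
2. The constant terms of $\hat x_{u'}$ for $u'\ne u$, and of $\hat Q_{n,i}$ for $n\in\mathcal T_j$, are set to their realized values.
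3. If $j=1$ and $n\in\mathcal T_1$, then $\hat a_n$ is written in a basis of $W_n$, and its coordinates are the unknowns.

In particular, the constant terms of the points of workers outside $\mathcal T_j$ are unknowns. The first unknown $z_1$ is the constant term of $\hat x_u$. The equations are the coefficients of each $\varepsilon^I$ in P1, as $\psi$ runs over the monomials.

The parameters of this system satisfy

$$\delta\le D+1,\qquad r\le2^{D-1}\binom{U+D}{D}\le(4U)^D,$$

$$m\le2^{D-1}\big(U+K_0C(U+1)\big)\le2^{D+1}U^{\rho+1}.$$

Since $r\delta^2\le(4DU)^{D+2}$, we get $DU(r\delta^2)^m\le P(\rho)<p\le q$. In particular Lemma 2 applies.

The system $\Sigma_{j,u}$ is determined by $\widetilde X_{\mathcal T_j}$ and $(x_{u'})_{u'\ne u}$. By privacy, $x_u$ is uniform on $\mathbb F_q$ given these. So the probability that $\Sigma_{j,u}$ has a critical zero with $z_1=x_u$ is less than $1/(DU)$. By the union bound, there is a realization in which this happens for no pair $(j,u)$. Fix it.

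**Step 2: the first deformation.** Take $a$ from Lemma 1. For each $u$, the triple $(x,Q,a)$ is a zero of $\Sigma_{1,u}$ with $z_1=x_u$, and so is not critical. Hence the linearization of (7) at $(x,Q,a)$ has a solution $(\mathbf e_u,\dot Q^{(u)},\dot a^{(u)})$ such that, for $n\in\mathcal T_1$,

$$\dot Q^{(u)}_{n,i}=0,\qquad \dot a_n^{(u)}\in W_n\otimes\mathbb F.$$

Define

$$\mathcal V=\Big\{v\in\mathbb F^U:\sum_uv_u\dot a_n^{(u)}=0\text{ for all }n\in\mathcal Z\Big\}.$$

Its codimension is at most $\sum_{n\in\mathcal Z}\dim W_n$. For $v\in\mathcal V$, the triple

$$(x,Q,a)+\varepsilon_1\sum_uv_u\big(\mathbf e_u,\dot Q^{(u)},\dot a^{(u)}\big)$$

satisfies P1–P3.

**Step 3: extension.** Let $j\ge2$. Any $(j-1)$-deformation gives a zero $z$ of $\Sigma_{j,u_j}$ with $z_1=x_{u_j}$. This zero is not critical, so there is $\dot z$ with $\dot z_1=1$ and

$$g(z+\varepsilon_j\dot z)=g(z)+\varepsilon_j\nabla g(z)\cdot\dot z=0$$

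for every equation $g$. Substituting $z+\varepsilon_j\dot z$ for the unknowns gives a triple over $\mathbb A_j$ that satisfies P1. It reduces to the given deformation modulo $\varepsilon_j$, and the coefficient of $\varepsilon_j$ in $\hat x$ is $\mathbf e_{u_j}$.

To check P2 and P3, note that the new coefficient of $\varepsilon^I\varepsilon_j$ is zero whenever the coefficient of $\varepsilon^I$ was not an unknown.

- Suppose $I\cup\{j\}\subseteq J_n$. The coefficient of $\varepsilon^I$ in $\hat Q_{n,i}$ was fixed by exception 1 if $I\ne\varnothing$, and by exception 2 if $I=\varnothing$. This gives P2.
- Suppose $n\in\mathcal Z$ and $1\in I$. The coefficients of $\varepsilon^I$ in $\hat Q_{n,i}$ and $\hat a_{n,i}$ were fixed by exception 1. This gives P3.

Applying this step for $j=2,\dots,D$ proves (9). ∎

### D. Completing the Proofs

**Lemma 4.** *Let $0\le\rho\le D-1$ and $p>P(\rho)$. Suppose $|J_n|\ge\rho$ for all $n\in[K_0]\setminus\mathcal Z$, and $\sum_{n\in\mathcal Z}\dim W_n\le w$ in every realization. Then*

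$$K_0C\ge\left(1-\frac wU\right)\left(\frac UD\right)^\rho.$$

*Proof:* The claim is immediate if $\rho=0$, $w\ge U$ or $K_0C>U^\rho$. Otherwise take the realization and the subspace $\mathcal V$ from Lemma 3. Write $s_d=\binom{U+d-1}{d}$.

Let $\mathcal H$ be the space of degree-$D$ forms over $\mathbb F$ whose partial derivatives of order $D-\rho$ all vanish at the points $Q_{n,i}-x$, for $n\in[K_0]\setminus\mathcal Z$ and $i\in[C]$. Then

$$\dim\mathcal H\ge s_D-K_0C\,s_{D-\rho}. \tag{10}$$

Let $\Psi\in\mathcal H$ and $\psi(y)=\Psi(y-x)$. By Euler's identity and $p>D$, all lower-order derivatives of $\Psi$ vanish at the same points. Thus the Taylor expansion of $\psi$ at $Q_{n,i}$, for $n\notin\mathcal Z$, has no terms of degree at most $D-\rho$.

Apply P1 to $\psi$, using a deformation satisfying (9).

- For $n\notin\mathcal Z$, condition P2 places the entries of $\hat Q_{n,i}-Q_{n,i}$ in the ideal generated by the $\varepsilon_j$ with $j\notin J_n$. There are at most $D-\rho$ such generators, each of square zero. The $(D-\rho+1)$-th power of this ideal is zero, so $\psi(\hat Q_{n,i})=0$.
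- For $n\in\mathcal Z$, the term $\hat a_{n,i}\psi(\hat Q_{n,i})$ does not involve $\varepsilon_1$, by P3.

Consequently the coefficient of $\varepsilon_1\cdots\varepsilon_D$ in $\Psi(\hat x-x)$ is zero. Since $\Psi$ is a form of degree $D$, only the linear terms in (9) contribute to this coefficient. Therefore

$$\partial_v\,\partial_{\mathbf e_{u_2}}\cdots\partial_{\mathbf e_{u_D}}\Psi=0,$$

where $\partial_v$ denotes the directional derivative. This holds for all $u_2,\dots,u_D$, so $\partial_vΨ=0$ for every $v\in\mathcal V$.

As $p>D$, it follows that $\Psi$ is a form on $\mathbb F^U/\mathcal V$, a space of dimension at most $w$. Hence

$$\dim\mathcal H\le\binom{w+D-1}{D}\le\frac wU\,s_D. \tag{11}$$

Finally,

$$\frac{s_D}{s_{D-\rho}}=\prod_{d=D-\rho+1}^{D}\frac{U+d-1}{d}\ge\left(\frac UD\right)^\rho.$$

Combining this with (10) and (11) proves the lemma. ∎

*Proof of (3):* Take the first $DT$ terms of the periodic sequence $1,2,\dots,K_0,1,2,\dots$, and cut them into consecutive blocks $\mathcal T_1,\dots,\mathcal T_D$ of length $T$. Since $T<K_0$, no block repeats a worker. Every worker therefore lies in at least $k$ blocks. Apply Lemma 4 with $\mathcal Z=\varnothing$, $w=0$ and $\rho=k$. ∎

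*Proof of (4):* Take $\mathcal Z=\mathcal T_1=[T]$ and $w=LT$. If $K_0-T\ge T$, form $\mathcal T_2,\dots,\mathcal T_D$ by the same periodic construction on the remaining $K_0-T$ workers. Otherwise let each of these sets consist of all the remaining workers. In both cases every worker outside $\mathcal Z$ lies in at least $k'$ sets. Apply Lemma 4 with $\rho=k'$. ∎

## VI. Conclusion

We determined how the tradeoff between worker evaluations and recovery threshold continues below the floor of GLCC codes. In large characteristic the optimal black-box load is $\Theta(U^{\lfloor DT/(K-2A)\rfloor})$. At linear load and for $D\ge3$, few sub-responses suffice exactly when $K-2A>(D+1)T/2$. It remains open whether (3) and (4) hold over small fields, how the optimal load grows with the batch size $M$, and what the optimal load is with few sub-responses when $K-2A\le(D+1)T/2$.
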